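# A Short Proof of Identification in Broken Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-compliance, truncation-by-death and missingness may all occur in the same trial. Liu, Peng, Zhang and Deng (2024) showed that, under principal ignorability, the average treatment effect is still identifiable among compliers who would survive under either treatment. Their proof solves three successive systems of equations. We prove the same theorem from one identity. Fix a treatment, keep the outcome of everyone who received it and survived, and give everyone else a constant. The mean potential outcome in the target stratum is the only constant for which the two randomized arms have equal means. No stratum proportion or stratum survival probability has to be computed. The same identity reduces the asymptotic normality of their estimator to the two-sample central limit theorem. We also correct one of their displayed formulas for data with missing survival status.

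**Keywords:** Causal inference; Instrumental variable; Missing data; Principal stratification; Truncation by death.

## 1 Introduction

### 1.1 Broken randomized experiments

Randomization justifies comparing the mean of a variable between two arms, provided that the variable has a value for every participant. Three events after assignment keep such a comparison from measuring the effect of a treatment on an outcome.

1. Non-compliance. A participant takes the treatment intended for the other arm.
2. Truncation-by-death. A participant has no outcome at all.
3. Missingness. A participant has a survival status or an outcome that goes unrecorded.

**Example 1 (Job training).** A lottery offers places in a training program, and we ask about wages after training. A person who does not train shows no such wage, and neither does a person who trains but finds no job. Write down the same number $t$ for both. Everyone now has a value, so lottery winners and losers can be compared. The comparison depends on $t$, and we look for the $t$ at which it shows no difference.

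This example contains our whole argument. The first two events are handled by one device, and the third is removed by missingness at random.

### 1.2 Principal stratification

Principal stratification defines effects within groups determined by potential post-treatment variables (Frangakis and Rubin, 2002). Compliers are the best-known such group (Imbens and Angrist, 1994). For compliers who always survive, Mattei and Mealli (2007) and Frumento et al. (2012) fitted parametric models, and Chen and Flores (2015) derived bounds. Liu et al. (2024, Theorem 1) proved nonparametric identification with all three events present. They solve ten equations, first for compliance proportions, then for survival probabilities, and then for outcome means.

We know of no other written proof of their theorem, but a shorter one can be assembled from work on instrumental variables. Imbens and Rubin (1997) and Abadie (2002) recover complier outcome distributions by subtracting one arm from the other. For each treatment, one such subtraction evaluates the outcome total of the compliers who survive, and a second evaluates their proportion. One then divides and applies principal ignorability. Ratios of this kind appear in Lee, Lorch and Small (2018, Theorem 1), under survival monotonicity and a selection model, and in Dong (2019) for regression discontinuity designs. Goff (2024, Theorem 1) gives a concise general form of the argument. This ratio argument is the closest earlier work to ours.

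The idea of describing a ratio as the value that makes an adjusted contrast vanish is also old. It underlies the confidence sets of Anderson and Rubin (1949) and Fieller (1954), and the inference for effect ratios in Baiocchi et al. (2010). We borrow it for identification.

### 1.3 Contribution and the article structure

Our contribution is a simpler proof; the theorems belong to Liu et al. (2024). Their three systems of equations are replaced by a single identity that covers both treatments. In contrast to the ratio argument, no numerator or denominator is evaluated on the way. The only fact used about stratum sizes is that the target stratum has positive probability. The two arguments are related, since the numerator and denominator can be read off afterward as the coefficients of our identity. The proof invokes no earlier identification result.

Section 2 gives the assumptions and the proof. Section 3 derives the limiting distribution from the same identity. Section 4 works through an example that exhibits the correction, and Section 5 discusses the scope of the argument.

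## 2 Framework, estimand and identification

### 2.1 Notations and assumptions

We use the model of Liu et al. (2024). The assignment $Z$, the received treatment $D$ and the survival status $S$ are binary. The outcome $Y$ is real when $S=1$ and equals a placeholder $*$ otherwise. The potential variables are $D(z)$, $S(z,d)$ and $Y(z,d)$. The pair $(Z,D)$ is always recorded, $S$ is recorded when $\Delta_S=1$, and $Y$ is recorded when $\Delta_Y=1$, where $\Delta_Y\le\Delta_S$.

**Assumption 1 (Consistency).** $D=D(Z)$, $S=S(Z,D)$ and $Y=Y(Z,D)$.

**Assumption 2 (Randomization).** $Z$ is independent of the collection of all $D(z)$, $S(z,d)$ and $Y(z,d)$.

**Assumption 3 (Monotonicity on compliance).** $P\{D(1)\ge D(0)\}=1$.

**Assumption 4 (Exclusion restriction).** $S(z,d)$ and $Y(z,d)$ do not depend on $z$. We write them as $S(d)$ and $Y(d)$.

**Assumption 5 (Substitution relevance).** $D(1)$ and $D(0)$ have different means.

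Compliers are the individuals with $D(1)>D(0)$. A complier belongs to stratum $G=cl$, $cp$ or $ch$ when $(S(1),S(0))$ equals $(1,1)$, $(1,0)$ or $(0,1)$, respectively. The estimands are

$$
\mu_d=E\{Y(d)\mid G=cl\}\quad(d=0,1),\qquad \tau=\mu_1-\mu_0,
$$

and $\tau$ is called the principal average causal effect (PACE).

**Assumption 6 (Principal ignorability).** $E\{Y(1)\mid G=cp\}=\mu_1$ and $E\{Y(0)\mid G=ch\}=\mu_0$.

**Assumption 7 (Missingness at random).** For all $z$ and $d$, $\Delta_S$ is independent of $S(d)$ given $\{Z=z,D(z)=d\}$, and $\Delta_Y$ is independent of $Y(d)$ given $\{Z=z,D(z)=d,S(d)=1\}$.

The original proof tacitly requires its conditional means to exist, and we adopt the same conventions. Both arms and the stratum $cl$ have positive probability, and $Y$ is integrable among survivors. In each conditioning event of Assumption 7 that has positive probability, the variable concerned has a positive chance of being recorded. A condition on a null event is void, and a term with zero weight is omitted. Thus one-sided non-compliance and empty strata $cp$ or $ch$ are allowed.

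### 2.2 Identification of the PACE

Fix $d\in\{0,1\}$. For a real number $t$, define the *filled-in outcome* and its contrast between arms by

$$
W=\begin{cases}Y,& D=d\text{ and }S=1,\\ t,&\text{otherwise,}\end{cases}
\qquad
H_d(t)=E(W\mid Z=d)-E(W\mid Z=1-d).
$$

*The function $H_d$ is identifiable.* By Assumptions 1 and 7, the law of $S$ given $(Z,D)$ and the law of $Y$ given $(Z,D,S=1)$ equal the corresponding laws among recorded cases. Hence the data determine the law of $(Z,D,S,Y)$, and with it $H_d$.

*Its only zero is $\mu_d$.* Let $C_d$ be the event of being a complier with $S(d)=1$. Switch an individual's assignment from $1-d$ to $d$. A non-complier keeps the same treatment, survival status and outcome (Assumptions 3 and 4), so $W$ stays the same. A complier starts at $W=t$, moves to $Y(d)$ if $S(d)=1$, and otherwise stays at $t$. By consistency and randomization, $H_d(t)$ is the mean of this change:

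$$
H_d(t)=E\{Y(d)-t;\,C_d\}=P(C_d)\,(\mu_d-t). \tag{1}
$$

Here $E(\,\cdot\,;C)$ denotes the integral over $C$. The last equality holds because $C_1=cl\cup cp$ and $C_0=cl\cup ch$, and $Y(d)$ has mean $\mu_d$ on both parts of $C_d$ by Assumption 6. Since $P(C_d)\ge P(G=cl)>0$, the contrast vanishes exactly at $t=\mu_d$. This completes the proof of the following theorem. ∎

**Theorem 1 (Liu et al., 2024, Theorem 1).** *If Assumptions 1–7 hold, the distribution of the observed data determines $\mu_0$, $\mu_1$ and $\tau$. Specifically, $\mu_d$ is the unique zero of $H_d$.*

The proof does not depend on the remarks below.

**Remark 1 (Closed form).** Put

$$
\begin{aligned}
q_{zd}&=P(D=d\mid Z=z)\,P(S=1\mid Z=z,D=d,\Delta_S=1),\\
m_{zd}&=E(Y\mid Z=z,D=d,S=1,\Delta_Y=1).
\end{aligned}
$$

Then $E(W\mid Z=z)=t+q_{zd}(m_{zd}-t)$. Comparing slopes with (1) shows that $\delta_d=q_{1d}-q_{0d}$ equals $(2d-1)P(C_d)$, which is nonzero. Therefore

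$$
\mu_d=\frac{q_{1d}m_{1d}-q_{0d}m_{0d}}{\delta_d}. \tag{2}
$$

With complete data, this gives the formula in Remark 3 of Liu et al. (2024).

**Remark 2 (Conditions that can be dropped).** Assumption 5 was not used; it follows from Assumption 3 and $P(G=cl)>0$. Integrability of $Y(d)$ is needed only on $C_d$. To see this, replace $Y$ by $\varphi(Y)$ for a bounded measurable $\varphi$ and take $t=0$. The first equality in (1) then identifies $E\{\varphi(Y(d));C_d\}$ for every such $\varphi$. This determines the law of $Y(d)$ given $C_d$, whose mean is $\mu_d$. It is the survivor analogue of the distributional result of Imbens and Rubin (1997).

## 3 Estimation and inference

As in Theorem 2 of Liu et al. (2024), take $n$ independent and identically distributed observations with nothing missing. Let $r_z=P(Z=z)$. Let $n_z$ be the size of arm $z$, and let $n_{zd1}$ be the size of the cell $\{Z=z,D=d,S=1\}$. Their estimator $\widehat\mu_d$ is (2) evaluated at $\widehat q_{zd}=n_{zd1}/n_z$ and $\widehat m_{zd}$, where $\widehat m_{zd}$ is either the cell average or a maximum likelihood estimate of the cell mean.

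They leave the regularity conditions implicit. We cover both choices by requiring that, in each cell with $q_{zd}>0$,

$$
\widehat m_{zd}=\frac1{n_{zd1}}\sum_{i\text{ in the cell}}Y_i^*+o_p(n^{-1/2}), \tag{3}
$$

where $Y^*$ is a function of $(Z,D,Y)$ with mean $m_{zd}$ and finite variance $\sigma_{zd}^2$ in that cell. For the average of square-integrable outcomes, $Y^*=Y$ and there is no remainder.

For a parametric model with score $\dot\ell$, information $I$ and differentiable mean function $b$, the usual expansion of the maximum likelihood estimator gives (3) with $Y^*=m_{zd}+\dot b^{\mathrm T}I^{-1}\dot\ell(Y)$. That expansion holds when the estimator is consistent, the model is differentiable in quadratic mean at an interior true value, $I$ is nonsingular, and the log density is locally Lipschitz in the parameter with a square-integrable constant (van der Vaart, 1998, Theorem 5.39).

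Let $W_d^*$ be the filled-in outcome formed from $Y^*$ with $t=\mu_d$, and let $\overline W^*_{d,z}$ be its average in arm $z$. By (2) and (3),

$$
\begin{aligned}
\widehat\delta_d(\widehat\mu_d-\mu_d)
&=\widehat q_{1d}(\widehat m_{1d}-\mu_d)-\widehat q_{0d}(\widehat m_{0d}-\mu_d)\\
&=\overline W^*_{d,1}-\overline W^*_{d,0}+o_p(n^{-1/2}).
\end{aligned}
$$

Since $Y^*$ and $Y$ have the same cell means, (1) shows that $W_d^*$ has the same mean in both arms. The right side is therefore $O_p(n^{-1/2})$, and we may replace $\widehat\delta_d$ by its nonzero limit $\delta_d$.

For constants $\lambda_0$ and $\lambda_1$, put

$$
g=\sum_d\lambda_d\mu_d,\qquad \widehat g=\sum_d\lambda_d\widehat\mu_d,\qquad T=\sum_d\frac{\lambda_d}{\delta_d}(W_d^*-\mu_d).
$$

Then $\widehat g-g=\overline T_1-\overline T_0+o_p(n^{-1/2})$, and $T$ has the same mean in both arms. Given the assignments, the arms are independent random samples, and $n_z/n\to r_z$ almost surely. The central limit theorem gives the following result. ∎

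**Theorem 2 (Liu et al., 2024, Theorem 2).** *If Assumptions 1–6 and (3) hold and the data are complete, then*

$$
n^{1/2}(\widehat g-g)\to_d N(0,V),\qquad
V=\frac{\operatorname{var}(T\mid Z=1)}{r_1}+\frac{\operatorname{var}(T\mid Z=0)}{r_0}.
$$

*The choices $(\lambda_0,\lambda_1)=(1,0)$, $(0,1)$ and $(-1,1)$ give the limits for $\widehat\mu_0$, $\widehat\mu_1$ and $\widehat\tau=\widehat\mu_1-\widehat\mu_0$.*

For $\widehat\tau$ computed from cell averages, $T$ is simply $(Y-\mu_d)/P(C_d)$ for a survivor who received $d$, and zero for a non-survivor.

**Remark 3 (Agreement with the sandwich variance).** Write $\pi_{zd}=P(D=d\mid Z=z)$, $\theta_z=\pi_{z1}$ and $\theta_{zd}=P(S=1\mid Z=z,D=d)$, so that $q_{zd}=\pi_{zd}\theta_{zd}$. The sandwich formula of Liu et al. has no covariance between parameters of different cells or stages. It is thus a sum of squared derivatives of $g$, each multiplied by the asymptotic variance of the corresponding estimate. The assignment probability does not enter $g$, and the outcome parameters enter only through $m_{zd}$.

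Put $a_d=\lambda_d/\delta_d$ and $e_{zd}=a_d(m_{zd}-\mu_d)$. Differentiating (2) gives the following terms.

| Parameter | Derivative of $g$, times $2z-1$ | Asymptotic variance, times $r_z$ |
|---|---|---|
| $\theta_z$ | $\theta_{z1}e_{z1}-\theta_{z0}e_{z0}$ | $\theta_z(1-\theta_z)$ |
| $\theta_{zd}$ | $\pi_{zd}e_{zd}$ | $\theta_{zd}(1-\theta_{zd})/\pi_{zd}$ |
| $m_{zd}$ | $q_{zd}a_d$ | $\sigma^2_{zd}/q_{zd}$ |

Arm $z$ therefore contributes $1/r_z$ times

$$
\theta_z(1-\theta_z)(\theta_{z1}e_{z1}-\theta_{z0}e_{z0})^2
+\sum_d\pi_{zd}\theta_{zd}(1-\theta_{zd})e_{zd}^2
+\sum_d q_{zd}a_d^2\sigma_{zd}^2 .
$$

Given $Z=z$, $D=d$ and $S$, the variable $T$ has mean $Se_{zd}$ and variance $Sa_d^2\sigma_{zd}^2$. The display is thus the law of total variance for $\operatorname{var}(T\mid Z=z)$, conditioning first on $D$ and then on $S$. Hence $V$ equals their variance.

## 4 A numerical example

Let always-takers, compliers and never-takers each form one third of the population. Let $Z$, $S(0)$ and $S(1)$ be fair coins, independent of each other and of the compliance type. Whenever outcomes are defined, set $Y(1)=1$ for always-takers and set all other outcomes to zero. Let $\Delta_S$ be a further independent fair coin when $(Z,D)=(0,1)$, let $\Delta_S=1$ otherwise, and put $\Delta_Y=S\Delta_S$. Assumptions 1–7 hold, and $\mu_1=0$.

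Here $(q_{11},m_{11})=(1/3,1/2)$ and $(q_{01},m_{01})=(1/6,1)$. Thus

$$
H_1(t)=\tfrac13\left(\tfrac12-t\right)-\tfrac16(1-t)=-t/6,
$$

which vanishes at the correct value.

The final expressions displayed before Theorem 1 of Liu et al. (2024) use $P(D=d,S=1\mid Z=z,\Delta_S=1)$ in place of $q_{zd}$. In this example, that substitution changes $q_{01}$ to $1/10$ and returns

$$
\frac{1/6-1/10}{1/3-1/10}=\frac27\ne\mu_1 .
$$

The substitution is valid if $\Delta_S$ is independent of $D$ given $Z$, which Assumption 7 does not require. In general the treatment probabilities must be computed from the whole arm, as in Remark 1. The statement of their theorem and their complete-data formulas are unaffected.

## 5 Discussion

Filling in a constant gives a variable that is defined for every participant, so randomization applies to it directly. Identification amounts to locating the zero of its contrast between arms, and inference amounts to a two-sample comparison at that zero.

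The argument has two limitations, both inherited from the model. First, it does not remove the need for principal ignorability, which enters only in the last equality of (1). Without Assumption 6, the zero of $H_d$ is $E\{Y(d)\mid C_d\}$, and the two treatments may be evaluated on different populations.

Second, the slopes in (1) identify $P(C_0)$ and $P(C_1)$, but in general not the probability of their intersection, the target stratum. That probability is needed at each covariate level if conditional effects are to be averaged. Under the additional assumption $S(1)\ge S(0)$, used in the supplement of Liu et al. (2024), the target stratum equals $C_0$, and its probability is minus the slope of $H_0$.

## References

Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. *Journal of the American Statistical Association*, 97, 284–292.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20, 46–63.

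Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *Journal of the American Statistical Association*, 105, 1285–1296.

Chen, X. and Flores, C. A. (2015). Bounds on treatment effects in the presence of sample selection and noncompliance: The wage effects of Job Corps. *Journal of Business & Economic Statistics*, 33, 523–540.

Dong, Y. (2019). Regression discontinuity designs with sample selection. *Journal of Business & Economic Statistics*, 37, 171–186.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16, 175–185.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics*, 58, 21–29.

Frumento, P., Mealli, F., Pacini, B. and Rubin, D. B. (2012). Evaluating the effect of training on wages in the presence of noncompliance, nonemployment, and missing outcome data. *Journal of the American Statistical Association*, 107, 450–466.

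Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies*, 64, 555–574.

Lee, K., Lorch, S. A. and Small, D. S. (2018). Sensitivity analyses for average treatment effects when outcome is censored by death in instrumental variable models. arXiv:1802.06711.

Liu, Q., Peng, X., Zhang, T. and Deng, Y. (2024). Analysis of broken randomized experiments by principal stratification. arXiv:2405.16780.

Mattei, A. and Mealli, F. (2007). Application of the principal stratification approach to the Faenza randomized experiment on breast self-examination. *Biometrics*, 63, 437–446.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
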